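# Learning switching distributions from any statistical query class

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence is generated by switching, at unknown times, among $N$ unknown distributions on an arbitrary domain. Each distribution generates at least a fraction $\gamma$ of the sequence. We show that any deterministic statistical query algorithm can be simulated from this unlabeled sequence: we compute a list of executions that contains a valid one for every hidden distribution.

For $q$ queries of tolerance $\tau$, the list size, the required sequence length and the slowdown are $(q/\gamma\tau)^{O(N)}$ if the runs of each distribution have mean length at least 3. They are $(q/\gamma\tau)^{O(\log N)}$ if every run has length at least $C\log N$. For small $\tau$, both exponents are optimal for such a simulation.

As a consequence, consider any class that such an algorithm learns to accuracy $\epsilon$, with hypotheses that can be sampled and evaluated. We can model and segment sequences that switch within the class with $L_1$ error $O(\epsilon)$, at a cost polynomial in the bounds above and in $1/\epsilon$, provided each distribution has mean run length at least $C\epsilon^{-2}\log(1/\gamma\epsilon)$. No separation is assumed, and this run length depends neither on the domain nor on the length of the sequence.

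## 1 Introduction

Freund and Ron [10] proposed that a hidden-state model should be easy to learn when its state changes slowly. In their *switching distributions* problem, a sequence of length $M$ consists of $K$ runs, each drawn independently from one of $N$ distributions. The learner must approximate the distributions (*modeling*) and decide where each is used (*segmentation*). Nothing is assumed about the order of the runs.

Their algorithms work over an alphabet of size $D$ and start by estimating each distribution from one stretch of the sequence. The runs must therefore be longer than $D$: on average when $N=2$, and without exception for larger $N$. They must also grow with $\log M$, and the case of a fixed switching rate $K/M$ was left open.

In the application that motivated the problem, speech, an observation is a vector of many measurements, and a run is far too short to estimate its distribution. This leads to a basic question. *Suppose that we could learn each distribution if the sequence were labeled. Can slow switching replace the labels, even when a run is much shorter than the sample needed by the learner?*

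We answer this question for statistical query learners [12], which use their data only to estimate expectations. We show how to run any deterministic learner of this kind on all the hidden distributions, and we determine the cost of doing so. The cost is polynomial for every fixed $N$. Its exponent is of order $N$ when only mean run lengths are bounded below, and of order $\log N$ when all runs have at least logarithmic length. In both cases the switching rate may stay fixed as $M\to\infty$.

For example, take $N$ Gaussians in $\mathbb R^d$ that occur with comparable frequencies, and whose means, covariances and inverse covariances are polynomially bounded. With runs of length at least $C\epsilon^{-2}\log(N/\epsilon)$, we model and segment a sequence of length $(Nd/\epsilon)^{O(\log N)}$ in time polynomial in that length. An ordinary mixture of $N$ Gaussians has statistical query complexity $d^{\Omega(N)}$ in high dimension [8].

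The earlier algorithms that we know of treat one family at a time. Blum and Chalasani [3] learn switches between two $k$-DNF formulas, and Kozdoba and Mannor [13] recover moments of slowly switching sources. For data that arrive in known groups, each from one source, there are algorithms for finite alphabets [16] and for linear regression [7]. Some special mixtures admit algorithms polynomial in $N$ [6, 14], and our general bound does not improve on those. The work closest to ours in technique is that of Diakonikolas and Kane [5], who use moments to cover a set of $N$ hidden vectors by a list whose size has exponent $O(\log^2N)$. We give a different construction with exponent $O(\log N)$.

Our algorithm has three ingredients.

1. A signed combination of two window statistics cancels the effect of the switches exactly, without locating any of them.
2. For any collection of queries, these statistics yield a short list that contains approximately the answer vector of every hidden distribution.
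3. The length of this list does not depend on the number of queries. We can therefore follow many executions of the learner together and keep their number bounded.

Section 2 defines the problem, Section 3 gives the general algorithm, and Section 4 states the results. After collecting tools in Section 5, we treat arbitrary segmentations in Section 6 and runs of logarithmic length in Section 7. Section 8 turns the list into a model and a segmentation. Section 9 proves the lower bounds.

## 2 Description of the Problem

A *target* consists of distributions $p_1,\dots,p_N$ on a measurable space $X$, where $N\ge2$, and a segmentation $\eta\in[N]^M$. It generates $S=\sigma_1\dots\sigma_M$ by drawing each $\sigma_i$ independently from $p_{\eta(i)}$. A *run* is a maximal interval on which $\eta$ is constant.

Let label $j$ occupy $n_j$ positions in $K_j$ runs, and put $w_j=n_j/M$. We assume that $w_j\ge\gamma$ for all $j$, so that $N\le1/\gamma$. The learner is given $N$ and $\gamma$. We write $L$ for the length of the shortest run, and
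$$R=\min_j\ n_j/K_j$$
for the smallest *mean* run length. Thus $R\ge L$, and the total number of runs satisfies $K\le M/R$.

As in [10], the error of a hypothesis $(\tilde\eta,\{\tilde p_j\}_{j=1}^N)$ is
$$err_1=\frac1M\sum_{i=1}^M\|p_{\eta(i)}-\tilde p_{\tilde\eta(i)}\|_1 .$$
We write $d_{TV}$ for half the $L_1$ distance, and $p(\phi)$ for the expectation of $\phi$ under $p$.

A *statistical query algorithm* $A$ asks $q$ queries $\phi:X\to[-1,1]$, each of which may depend on the earlier answers. A *transcript* records the queries and the answers. It is *valid for* $p$ if each answer is within $\tau\le 1$ of the corresponding $p(\phi)$. We take $A$ to be deterministic.

We say that $A$ *learns a class $\mathcal C$ with accuracy $\epsilon$* if two conditions hold.

- On every transcript, $A$ outputs a distribution $h$ that can be sampled, and whose density with respect to a fixed base measure can be evaluated.
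- If the transcript is valid for some $p\in\mathcal C$, then $d_{TV}(h,p)\le\epsilon$.

Let $T$ bound the time needed to run $A$, to evaluate a query, and to sample or evaluate a hypothesis. We count real arithmetic operations, allowing Gaussian random numbers and eigendecompositions. Throughout, $\epsilon,\delta\in(0,1/2)$, $\log$ is to base 2, and $C$ denotes a sufficiently large absolute constant, not always the same one.

## 3 The general algorithm

Put $\tau'=\tau/(2q)$. Given queries $\phi_1,\dots,\phi_m$, let
$$x_j=(p_j(\phi_1),\dots,p_j(\phi_m)).$$
A *cover* is a set $Y\subset\mathbb R^m$ that contains, for each $j$, a vector $y$ with $\|y-x_j\|_\infty\le\tau'$. Figure 1 reduces the simulation of $A$ to the computation of covers. Sections 6 and 7 give two implementations of step 2(b).

> **General algorithm for simulating $A$**
>
> 1. **Initialization:** Let $\mathcal T_0$ contain only the empty transcript.
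> 2. **Do for** $i=0,\dots,q-1$:
>    - (a) Collect all queries that occur in members of $\mathcal T_i$, together with the query that $A$ asks next after each member.
>    - (b) Compute a cover $Y$ for these queries.
>    - (c) For each $y\in Y$, look for a member of $\mathcal T_i$ whose answers are all within $(2i+1)\tau'$ of the corresponding coordinates of $y$. If there are any, choose one, answer its next query according to $y$, and put the extended transcript in $\mathcal T_{i+1}$.
> 3. **Output** $\mathcal T_q$.

Figure 1: The general algorithm.

Each $y$ extends only one transcript, so $|\mathcal T_{i+1}|\le|Y|$. The number of queries in step 2(a) grows with $|\mathcal T_i|$. For this reason we need covers whose size does not depend on $m$.

## 4 Summary of Results

Our first result allows individual runs to be arbitrarily short.

**Theorem 1 (Simulation for arbitrary segmentations)** *Let $A$ be a deterministic algorithm that asks $q$ statistical queries of tolerance $\tau$, and let*
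$$Z=\Big(\frac q{\gamma\tau}\Big)^{CN}\log^C\frac2\delta .$$
*There is an algorithm that, for any target with $R\ge3$ and $M\ge Z$, reads at most $Z$ symbols of $S$, runs in time $\mathrm{poly}(Z,T)$, and outputs at most $Z$ transcripts of $A$. With probability at least $1-\delta$, these include a valid transcript for every $p_j$.*

A logarithmic lower bound on the length of every run reduces the exponent from $N$ to $\log N$.

**Theorem 2 (Simulation for logarithmic runs)** *For targets with $L\ge C\log N$, Theorem 1 holds with*
$$Z=\Big(\frac q{\gamma\tau}\Big)^{C\log N}\log^C\frac2\delta .$$

These theorems do not depend on what $A$ computes. For instance, they apply to learners of concepts, with $X$ a space of labeled examples. For learners of distributions they give the following.

**Theorem 3 (Modeling and segmentation for any statistical query class)** *Suppose that $A$ learns $\mathcal C$ with accuracy $\epsilon$, that $p_1,\dots,p_N\in\mathcal C$, and that*
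$$R\ \ge\ \frac C{\epsilon^2}\log\frac1{\gamma\epsilon}.$$
*Take $Z$ from Theorem 1, or from Theorem 2 if $L\ge C\log N$. There is an algorithm that, whenever $M\ge(Z/\epsilon)^C$, runs in time $\mathrm{poly}(M,T)$ and with probability at least $1-\delta$ outputs $N$ distributions and a segmentation with $err_1\le C\epsilon$.*

For the lower bounds, a *simulator with list size $Z$* for a family of targets is any randomized rule, efficient or not, that maps $S$ to at most $Z$ transcripts. On each target in the family it must, with probability at least $3/4$, include a valid transcript for every $p_j$.

**Theorem 4 (Lower bounds)**

**(a)** *Let $r=\lfloor(\log N)/10\rfloor\ge9$, $\tau\le e^{-8}$ and $L_0\le\tau^{-1/4}$. Let $M\ge320N^2L_0$ be a multiple of $L_0$. For some $A$ with $r$ queries, every simulator for targets with $\gamma=1/(4N)$ and $L\ge L_0$ has $M+Z\ge\frac12\tau^{-r/8}$.*

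**(b)** *Let $N\ge3$ and $R_0\ge3$, and let $M$ be a sufficiently large multiple of $N$. For some $A$ with $N$ queries, every simulator for targets with $\gamma=1/(2N)$ and $R\ge R_0$ has $Z\ge\frac12(20NR_0\tau)^{-\lfloor(N-1)/2\rfloor}$.*

**(c)** *Let $N=2$ and $R_0<2$, and let $M$ be sufficiently large. For some $A$ with $q$ queries of tolerance $1/(2q)$, every simulator for targets with $\gamma=1/3$ and $R\ge R_0$ has $Z\ge2^{q-1}$.*

**(d)** *Let $N\ge16$, $\epsilon\le1/32$ and $L_0\le\ln N/(1024\epsilon^2)$, and let $M$ be a sufficiently large multiple of $L_0$. Every learner has expected $err_1$ at least $\epsilon$ on some target over an alphabet of size $O(\log N)$ with $\gamma=1/(2N)$ and $L\ge L_0$.*

Parts (a) and (b) show that the exponents in Theorems 2 and 1 have the right order when $\tau$ is small. They concern the simulation of a general algorithm, and particular classes may be easier to learn. Part (c) shows that some persistence of the hidden state is necessary. Part (d) shows that the run length in Theorem 3 is optimal up to a constant when $1/\gamma$ and $1/\epsilon$ are polynomial in $N$.

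## 5 Useful Inequalities and Tools

We use the standard Azuma–Hoeffding inequality, a perturbation bound, and two known algorithms.

**Lemma 5** *Let $V_1,\dots,V_u$ take values in an interval of length $a$, and let $\mu_i$ be the conditional mean of $V_i$ given the past. Then*
$$\Pr\Big[\Big|\sum_i(V_i-\mu_i)\Big|\ge\lambda\Big]\le2e^{-2\lambda^2/(ua^2)}.$$

**Lemma 6** *Let $\Gamma$ have rank at most $N$ and satisfy $\Gamma\succeq\lambda vv^{\top}$, where $\lambda>0$. Let $\hat\Gamma$ be symmetric, with operator norm error $\|\hat\Gamma-\Gamma\|\le\kappa$. Let $V$ be the span of the top $N$ eigenvectors of $\hat\Gamma$, or the whole space if its dimension is smaller. Then $\mathrm{dist}(v,V)\le\sqrt{2\kappa/\lambda}$.*

**Proof:** By Weyl's inequality, the remaining eigenvalues of $\hat\Gamma$ are at most $\kappa$. Every unit vector $y\perp V$ therefore has $\lambda\langle y,v\rangle^2\le y^\top\Gamma y\le2\kappa$. ■

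**Lemma 7** *The following can be computed in polynomial time.*

*(i) (Awerbuch and Kleinberg [1]) Given finitely many vectors that span $\mathbb R^n$, a subset of $n$ of them such that every given vector is a combination of these with coefficients in $[-2,2]$.*

*(ii) (Charikar, Guha, Tardos and Shmoys [4]) Given a finite metric space with weights on its points, a set of at most $N$ centers for which the weighted sum of distances to the nearest center is at most 7 times the minimum.*

## 6 The Case of Arbitrary Segmentations

The proof of Theorem 1 is divided into three lemmas. The first verifies the general algorithm.

**Lemma 8 (From covers to transcripts)** *If every set $Y$ computed in Figure 1 is a cover, then $\mathcal T_q$ contains a valid transcript for every $p_j$.*

**Proof:** We show by induction that some member of $\mathcal T_i$ has all its answers within $2i\tau'$ of their true values under $p_j$. This is trivial for $i=0$.

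Suppose it holds for $i$, and take $y\in Y$ within $\tau'$ of $x_j$. The member given by the induction hypothesis is within $(2i+1)\tau'$ of $y$, so step 2(c) extends some member using $y$. All answers of the extension are within $(2i+1)\tau'$ of $y$, and hence within $(2i+2)\tau'$ of $x_j$. Finally, $2q\tau'=\tau$. ■

Next we describe our access to the data. Read positions cyclically. For $s\in\{1,2\}$, let $W_s$ be the law of the window
$$(\sigma_i,\sigma_{i+s},\dots,\sigma_{i+(\ell-1)s}),$$
where $i$ is uniform in $[M]$ and $S$ is generated by the target. A *window query* of length $\ell$ asks for $W_s(F)$, where $F:X^\ell\to[-1,1]$.

**Lemma 9 (Answering window queries)** *Let $u=\lceil8\kappa^{-2}\ln(4Q/\delta)\rceil$ and $U=Qu\ell$, where $\kappa\le1$. If $M\ge4\ell U/\kappa$, then $Q$ adaptively chosen window queries of length at most $\ell$ can be answered by reading at most $U$ symbols. With probability at least $1-\delta/2$, all answers have error at most $\kappa$.*

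**Proof:** Answer each query by averaging $F$ over $u$ windows with new, independent, uniform starting points. Given everything seen so far, the unread symbols are independent and have their original distributions. At most $\ell U$ starting points give a window that meets a symbol already read. Hence the conditional mean of each term is within $2\ell U/M\le\kappa/2$ of $W_s(F)$.

By Lemma 5, the average differs from the average of the conditional means by more than $\kappa/2$ with probability at most $2e^{-u\kappa^2/8}\le\delta/(2Q)$. ■

From now on we analyze the algorithms as if all answers were accurate. Formally, replace any inaccurate answer by the true value. This changes the execution with probability at most $\delta/2$.

The third lemma removes the dependence on the number of queries. Put $\rho=\tau'/(5N)$.

**Lemma 10 (Reduction to $N$ coordinates)** *Suppose that $R\ge3$. Using $m^2$ window queries of length 2 and accuracy $\gamma\rho^2/(6m)$, we can find a set $I\subset[m]$ of size $n\le N$ and an $m\times n$ matrix $G$ such that, for every $j$ and $y\in\mathbb R^n$,*
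$$\|y-(x_j)_I\|_\infty\le\rho\quad\Longrightarrow\quad\|Gy-x_j\|_\infty\le\tau' .$$

**Proof:** Let $M_{jk}$ count the cyclic positions $i$ with $\eta(i)=j$ and $\eta(i+1)=k$, and put $B_{jk}=(M_{jk}+M_{kj})/(2M)$. Then $B_{jj}\ge(n_j-K_j)/M$, while the other entries of row $j$ sum to at most $K_j/M$. Since $K_j\le n_j/3$, Gershgorin's theorem shows that all eigenvalues of $B$ are at least $\gamma/3$.

Let $H_{ab}=W_1(F_{ab})$, where
$$F_{ab}(\sigma,\sigma')=\tfrac12\big(\phi_a(\sigma)\phi_b(\sigma')+\phi_b(\sigma)\phi_a(\sigma')\big).$$
Then
$$H=\sum_{j,k}B_{jk}x_jx_k^\top\ \succeq\ \frac\gamma3\sum_jx_jx_j^\top ,$$
and $H$ has rank at most $N$. The queries estimate $H$ to within $\gamma\rho^2/6$ in operator norm. Lemma 6 gives a subspace $V$ of dimension $n\le N$ that is within $\rho$ of every $x_j$.

Apply Lemma 7(i) to the rows of a basis matrix of $V$. This gives $I$ and $G$, with entries in $[-2,2]$, such that $x=Gx_I$ for all $x\in V$. Let $x$ be the projection of $x_j$ on $V$. For $y$ as in the statement we have $\|y-x_I\|_\infty\le2\rho$, and so
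$$\|Gy-x_j\|_\infty\le4N\rho+\rho\le\tau'. \qquad ■$$

**Proof of Theorem 1:** In step 2(b), apply Lemma 10 and let $Y$ be the image under $G$ of a grid of spacing $\rho$ in $[-1,1]^n$. This is a cover of size at most $(3/\rho)^N$. Hence $m\le q(3/\rho)^N$ in every round. The total number of window queries and the inverse of their accuracy are both $(q/\gamma\tau)^{O(N)}$. The theorem follows from Lemmas 8 and 9. ■

## 7 The Case of Logarithmic Runs

To prove Theorem 2 we replace the grid by a much smaller random set. This requires higher moments of the vectors $x_j$, to an accuracy far below the switching rate. The windows that contain a switch therefore cannot be treated as a small error.

Their contribution can, however, be cancelled exactly. The next identity extends to arbitrary window functions a device used for estimating a variance in the presence of change points [11, 15].

**Lemma 11 (Cancelling the switches)** *If $L\ge2\ell$, then for windows of length $\ell$,*
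$$2W_1-W_2=\sum_jw_j\,p_j^{\otimes\ell}.$$

**Proof:** Consider a run of length $r$ with label $j$, followed cyclically by a run with label $j'$. A window that starts in the first run ends in one of these two runs. For each $k=1,\dots,\ell-1$, exactly $s$ starting points put precisely $k$ entries in the first run. The other starting points put all $\ell$ entries there. The contribution of the run to $MW_s$ is thus
$$r\,p_j^{\otimes\ell}+s\sum_{k=1}^{\ell-1}\Big(p_j^{\otimes k}\otimes p_{j'}^{\otimes(\ell-k)}-p_j^{\otimes\ell}\Big).$$
The second term is linear in $s$, so it vanishes from $2W_1-W_2$. ■

The moments give us a subspace of dimension at most $N$ that nearly contains a tensor power of a hidden vector. The next lemma is the main step of the proof. It recovers the direction of that vector to constant accuracy, with probability $N^{-O(1)}$.

Contraction with Gaussian vectors is used for tensor decomposition by Barak, Kelner and Steurer [2]. Here the subspace is arbitrary, and we contract only half of the indices. Symmetry then transfers the effect of the contraction to the other half.

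Set
$$k=\lceil2\log(32000N)\rceil,\qquad t=2000k .$$
Let $V$ be a subspace of the symmetric tensors in $(\mathbb R^d)^{\otimes2t}$, of dimension at most $N$, with orthonormal basis $\{P_i\}$. The procedure $\mathrm{Round}(V)$ is as follows.

1. Draw independent standard Gaussian vectors $g_1,\dots,g_t\in\mathbb R^d$.
2. Contract the first $t$ indices of $P_i$ with $g_1,\dots,g_t$. Call the result $P_i(g)$, a symmetric tensor of order $t$.
3. View each $P_i(g)$ as a $d\times d^{t-1}$ matrix, and output a top unit eigenvector $\hat z$ of $\Theta=\sum_iP_i(g)P_i(g)^\top$.

**Lemma 12 (Rounding a subspace)** *Let $z$ be a unit vector with $\mathrm{dist}(z^{\otimes2t},V)\le1/10$. With probability at least $\frac12\,25^{-t}$, one of $\pm\hat z$ is within $1/20$ of $z$.*

**Proof:** The procedure is invariant under orthogonal changes of basis. We may therefore number the coordinates from 0 and assume that $z=e_0$.

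With probability at least $25^{-t}$, every $g_l$ has $|g_{l,0}|\ge2$. Condition on any such values of the $g_{l,0}$, and divide each $g_l$ by $g_{l,0}$. This only multiplies $\Theta$ by a positive number. Now $g_{l,0}=1$, and the other coordinates are independent, have mean zero, and have variance at most $1/4$.

For a $t$-tuple $I$ of indices, let $|I|$ be its number of nonzero entries. The cross terms have mean zero, so every tensor $P$ of order $2t$ and every $t$-tuple $J$ satisfy
$$\mathbb E\big[P(g)_J^2\big]\le\sum_I4^{-|I|}P_{IJ}^2 .\tag{1}$$
Define
$$\beta=\sum_i\sum_JP_i(g)_J^2=\mathrm{tr}\,\Theta,\qquad\beta'=\sum_i\sum_{|J|>k}P_i(g)_J^2 .$$

*The quantity $\beta$ is not small.* Write the projection of $z^{\otimes2t}$ on $V$ as $P^*=z^{\otimes2t}+E$, where $\|E\|\le1/10$. By (1), $\mathbb E\|E(g)\|^2\le1/100$. So $\|E(g)\|\le1/2$ except with probability $1/25$, and in that case
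$$\|P^*(g)\|=\|z^{\otimes t}+E(g)\|\ge1/2 .$$
The coefficient vector of $P^*$ in the basis $\{P_i\}$ has norm at most 1. The Cauchy–Schwarz inequality then gives $\beta\ge\|P^*(g)\|^2\ge1/4$.

*The quantity $\beta'$ is small.* By (1),
$$\mathbb E\beta'\le\sum_i\ \sum_{|I|+|J|>k}4^{-|I|}(P_i)_{IJ}^2 .$$
Exchanging $I_l$ with $J_l$ changes neither $(P_i)_{IJ}$ nor $|I|+|J|$. We may therefore replace $4^{-|I|}$ by its average over all $2^t$ combinations of such exchanges.

This average is a product over $l$. The factor is $1$, $5/8$ or $1/4$, according as none, one or both of $I_l,J_l$ are nonzero. Since $1/4\le(5/8)^2$, the product is at most $(5/8)^{|I|+|J|}$. Hence
$$\mathbb E\beta'\le N(5/8)^k\le1/32000 ,$$
and $\beta'\le1/8000$ except with probability $1/4$.

*Conclusion.* With conditional probability at least $1/2$ both events hold, and then $\beta'\le\beta/2000$. Since each $P_i(g)$ is symmetric,
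$$\beta-z^\top\Theta z=\sum_i\sum_{J:\,J_1\ne0}P_i(g)_J^2=\sum_i\sum_J\frac{|J|}tP_i(g)_J^2\le\frac kt\beta+\beta'\le\frac\beta{1000}.$$
Thus the top eigenvalue of $\Theta$ is at least $0.999\beta$, and all others are at most $0.001\beta$. It follows that
$$0.999\beta\le z^\top\Theta z\le\beta\langle z,\hat z\rangle^2+0.001\beta .$$
So $\langle z,\hat z\rangle^2\ge0.998$, which implies the claim. ■

Constant accuracy suffices, because we can recenter, rescale and repeat with moments of the *same order*. Let $I$ be the set given by Lemma 10, and put $v_j=(x_j)_I\in[-1,1]^n$.

> **A random walk towards a hidden vector**
>
> 1. Set $c=0\in\mathbb R^n$ and $r=\sqrt N$.
> 2. **While** $r>\rho$:
>    - (a) Let $a_j=(1,(v_j-c)/r)\in\mathbb R^{n+1}$. Estimate, to within $\gamma/200$ in operator norm, the operator $\Gamma=\sum_jw_j\,a_j^{\otimes2t}(a_j^{\otimes2t})^\top$ on symmetric tensors.
>    - (b) Let $V$ be the subspace defined in Lemma 6, and let $(\hat z_0,\hat z')=\mathrm{Round}(V)$.
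>    - (c) If $\hat z_0\ne0$, replace $c$ by the point of $[-1,1]^n$ nearest to $c+r\hat z'/\hat z_0$. In either case, halve $r$.
> 3. **Output** $c$.

Figure 2: The procedure that replaces the grid.

**Lemma 13 (Success of the walk)** *Suppose that $L\ge8t$. The walk can be implemented with $N^{O(\log N)}\log(1/\rho)$ window queries of length $4t$ and accuracy $(\gamma\rho)^{O(\log N)}$. For each $j$, its output satisfies $\|c-v_j\|_2\le\rho$ with probability at least $(\rho/N)^{O(\log N)}$.*

**Proof:** An entry of $\Gamma$ is the expectation, under $\sum_jw_jp_j^{\otimes4t}$, of a product of $4t$ functions of distinct symbols. Each function is either $1$ or $(\phi_i-c_i)/r$, so the product is bounded by $(2/\rho)^{4t}$. By Lemma 11, two rescaled window queries estimate the entry. There are at most $(N+1)^{4t}$ entries, and an error of $\gamma/(200(N+1)^{2t})$ in each is sufficient. Symmetrizing the estimate and compressing it to the symmetric tensors does not increase its error. This proves the first assertion.

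Initially $\|v_j-c\|_2\le r$. Suppose that this holds at the start of an iteration, and put
$$u=(v_j-c)/r,\qquad z=a_j/\|a_j\|=(z_0,z').$$
Then $\|u\|\le1$, $z'=z_0u$ and $z_0\ge1/\sqrt2$. Since $\|a_j\|\ge1$, we have $\Gamma\succeq\gamma z^{\otimes2t}(z^{\otimes2t})^\top$. Lemma 6 gives $\mathrm{dist}(z^{\otimes2t},V)\le1/10$.

By Lemma 12, with probability at least $\frac12\,25^{-t}=N^{-O(1)}$ we have $\|\hat z-z\|\le1/20$, after a change of sign that does not affect $\hat z'/\hat z_0$. Then $\hat z_0\ge0.65$, and
$$\Big\|\frac{\hat z'}{\hat z_0}-u\Big\|=\frac{\|(\hat z'-z')-(\hat z_0-z_0)u\|}{\hat z_0}\le\frac{0.1}{0.65}<\frac12 .$$
Projection on the cube does not increase the distance to $v_j$. So $\|v_j-c\|_2\le r$ holds again after $r$ is halved.

There are $\lceil\log(\sqrt N/\rho)\rceil$ iterations. They all succeed with probability at least
$$N^{-O(\log(N/\rho))}=(\rho/N)^{O(\log N)}. \qquad ■$$

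**Proof of Theorem 2:** We have $R\ge L\ge8t\ge3$. In step 2(b) of Figure 1, apply Lemma 10 and perform $(N/\rho)^{C\log N}\ln(2qN/\delta)$ walks. Let $Y$ consist of the vectors $Gc$, where $c$ ranges over their outputs.

The bound of Lemma 13 holds for each walk conditionally on the past. Hence a given $x_j$ is missed in a given round with probability at most $\delta/(2qN)$. All the sets $Y$ are therefore covers, except with probability $\delta/2$.

The size of $Y$ does not depend on $m$, and $m$ is at most $q$ times this size. The number of window queries and the inverse of their accuracy are thus at most $(q/\gamma\tau)^{O(\log N)}\log^{O(1)}(2/\delta)$. Lemmas 8 and 9 complete the proof. ■

## 8 Modeling and Segmentation

We now prove Theorem 3. Simulating $A$ with confidence parameter $\delta/2$ gives a list $\mathcal L$ of at most $Z$ hypotheses, after adjusting the constant in $Z$. We assume that the simulation succeeded, so that for each $j$ some $h_j\in\mathcal L$ has $d_{TV}(h_j,p_j)\le\epsilon$.

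A single run is too short to choose among $Z$ hypotheses. We therefore first shorten the list to $4/\gamma$ members. We use Scheffé sets, as in [18], and an argument about disjoint supports that is familiar from list-decodable estimation [9].

Let $\mathcal E$ be the family of sets $\{x:h(x)>h'(x)\}$ with $h,h'\in\mathcal L$. By sampling from the hypotheses, compute numbers $h[E]\in[0,1]$ that are within $\epsilon$ of $h(E)$ for all $h\in\mathcal L$ and $E\in\mathcal E$, except with probability $\delta/8$. Define the pseudometric
$$\Delta(h,h')=\max_{E\in\mathcal E}|h[E]-h'[E]| .$$
It is within $2\epsilon$ of $d_{TV}$. For each unordered pair, fix a maximizing set $E(h,h')$.

Cut $S$ into consecutive *blocks* of length $b=\lceil C_1\epsilon^{-2}\ln(1/\gamma\epsilon)\rceil$, leaving a remainder shorter than $b$. The constant $C_1$ is chosen so that
$$32b^2\gamma^{-2}e^{-2\epsilon^2b}\le\epsilon/4 .\tag{2}$$
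By assumption, $R\ge4b$.

The list depends on the symbols read during the simulation. For the analysis, redraw these symbols independently. The resulting sequence $S'$ is generated by the target and is independent of the list and of the numbers $h[E]$. Since $M\ge(Z/\epsilon)^C$, it differs from $S$ in at most $Z\le\gamma\epsilon M/(16b)$ positions.

**Lemma 14 (Shortening the list)** *In polynomial time we can find $\mathcal Q\subset\mathcal L$ with $|\mathcal Q|\le4/\gamma$ such that, except with probability $\delta/8$, each $j$ has some $\bar h_j\in\mathcal Q$ with $\Delta(\bar h_j,h_j)\le6\epsilon$.*

**Proof:** Let $n_0=\lfloor4/\gamma\rfloor+1$. Greedily select surviving hypotheses at pairwise distance more than $6\epsilon$. If the selection becomes maximal before reaching size $n_0$, output it.

Otherwise we have $n_0$ selected hypotheses. Say that a block *supports* a selected $h$ if, for every other selected $h'$, the frequency of $E=E(h,h')$ in the block is within $3\epsilon$ of $h[E]$. No block supports two selected hypotheses. Hence one of them has fewer than $\gamma M/(4b)$ supporting blocks. Delete it permanently and start again. There are at most $Z$ deletions.

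It remains to show that no $h_j$ is deleted. At least
$$n_j/b-2K_j\ge\gamma M/(2b)$$
blocks lie inside runs with label $j$. Fix a selection of size $n_0$ that contains $h_j$. We have $|h_j[E]-p_j(E)|\le2\epsilon$ for every $E$. So in $S'$, each of these blocks independently supports $h_j$ with probability at least $1-2n_0e^{-2\epsilon^2b}\ge3/4$.

By Lemma 5, at least $5/8$ of them do so, except with probability $2e^{-\gamma M/(64b)}$. Passing from $S'$ to $S$ loses at most $\gamma M/(16b)$ blocks, which leaves at least $\gamma M/(4b)$. Our bound on $M$ permits a union bound over the at most $NZ^{n_0}$ choices of $j$ and of the selection. ■

The hypotheses $\bar h_j$ satisfy
$$d_{TV}(\bar h_j,p_j)\le9\epsilon,\qquad|\bar h_j[E]-p_j(E)|\le8\epsilon\quad(E\in\mathcal E).\tag{3}$$

**Lemma 15 (Segmentation error)** *In polynomial time we can assign a hypothesis $h^{(i)}\in\mathcal Q$ to every position $i$ so that, except with probability $\delta/8$,*
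$$\sum_i\Delta(h^{(i)},\bar h_{\eta(i)})\le28\epsilon M .$$

**Proof:** Let $\mathcal E'$ consist of the at most $16/\gamma^2$ sets $E(h,h')$ with $h,h'\in\mathcal Q$. Say that an interval *fits* $h$ if, for every subinterval $J$ and every $E\in\mathcal E'$,
$$\big|\,\#\{i\in J:\sigma_i\in E\}-|J|\,h[E]\,\big|\le8\epsilon|J|+\epsilon b .$$
Single positions always fit, since $\epsilon b\ge1$.

In each block, repeatedly remove the longest prefix that fits some member of $\mathcal Q$, and assign that member to it. Subintervals of a fitting interval also fit, so this rule uses the fewest possible pieces. Label the remainder of $S$ arbitrarily.

Call a block *typical* if, for all its subintervals $J$ and all $E\in\mathcal E'$, the count above is within $\epsilon b$ of its mean. For a fixed $\mathcal Q$, Lemma 5 and (2) show that a block of $S'$ is atypical with probability at most $\epsilon$. Apply Lemma 5 across the blocks, with a union bound over the at most $(Z+1)^{n_0}$ possible sets $\mathcal Q$. Except with probability $\delta/8$, at most a fraction $2\epsilon$ of the blocks of $S'$ are atypical. These blocks, the blocks where $S\ne S'$, and the remainder contain at most $4\epsilon M$ positions. Each such position contributes at most 1 to the sum.

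Consider any other block, and suppose that it meets $\nu$ runs. By (3), its intersection with a run labeled $j$ fits $\bar h_j$. So our rule uses at most $\nu$ pieces, and the common refinement of the two partitions has at most $2\nu$ intervals. Each such interval $J$ fits both its assigned $h$ and its true $\bar h_j$. Testing on $E(h,\bar h_j)$ gives
$$|J|\,\Delta(h,\bar h_j)\le16\epsilon|J|+2\epsilon b .$$
The numbers $\nu$ sum to at most $M/b+K\le2M/b$. These blocks therefore contribute at most $16\epsilon M+8\epsilon M$. ■

**Proof of Theorem 3:** Weight each member of $\mathcal Q$ by the fraction of positions assigned to it. By Lemma 15, the centers $\bar h_1,\dots,\bar h_N$ have cost at most $28\epsilon$ with respect to $\Delta$. Lemma 7(ii) finds at most $N$ centers of cost $O(\epsilon)$.

Output these centers, and label position $i$ by the center nearest to $h^{(i)}$. The triangle inequality, the bound $d_{TV}\le\Delta+2\epsilon$ and (3) give $err_1=O(\epsilon)$. The failure probabilities sum to less than $\delta$. ■

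## 9 Lower Bounds

In each part we choose the target at random. In parts (a)–(c), the sequence reveals almost nothing about the answers that $A$ needs.

**Proof of Theorem 4(a):** We match moments in dimension $\Theta(\log N)$, as Regev and Vijayaraghavan [17] do for Gaussian mixtures. Let $X=\{\pm1\}^r$, and let $A$ ask for the $r$ coordinate means. Let $\mu$ be the product of $r$ arcsine distributions on $[-\sqrt\tau,\sqrt\tau]$. Draw $x_1,\dots,x_N$ independently from $\mu$, and let $p_j$ be the product distribution with mean $x_j$.

We first find nearly uniform weights that hide these points. Let $\psi(x)$ be the vector of orthonormal product Chebyshev polynomials for $\mu$ of total degree at most $r$, with $\psi_0=1$. It has $\binom{2r}r\le4^r$ entries, each bounded by $2^{r/2}$, so $\|\psi\|^2\le8^r$. Put
$$\Psi=\frac1N\sum_j\psi(x_j)\psi(x_j)^\top .$$
Then $\mathbb E\|\Psi-\mathrm{Id}\|_F^2\le64^r/N$. Except with probability $16\cdot512^r/N\le1/20$, we therefore have $\|\Psi-\mathrm{Id}\|\le8^{-r/2}/4$. On this event define
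$$\omega_j=\frac1N\psi(x_j)^\top\Psi^{-1}e_0 .$$
Then $|N\omega_j-1|\le1/2$ and $\sum_j\omega_j\psi(x_j)=e_0$. So $\sum_j\omega_j\delta_{x_j}$ is a probability measure whose moments of degree at most $r$ equal those of $\mu$. Outside this event take $\omega$ uniform.

Label consecutive blocks of length $L_0$ independently according to $\omega$. By Chebyshev's inequality, all labels have frequency at least $1/(4N)$, except with probability $16N^2L_0/M\le1/20$. The simulator therefore succeeds with probability at least $2/3$.

With mean $x$, the density of a block $y\in\{\pm1\}^{rL_0}$ relative to the uniform distribution is $\prod_{l,i}(1+x_iy_{l,i})$. For $k>r$, its terms of degree $k$ in $x$ have total absolute value at most
$$\binom{rL_0}k\tau^{k/2}\le(eL_0\sqrt\tau)^k\le\tau^{k/8}.$$
On the event above, the terms of degree at most $r$ have the same average under $\omega$ and under $\mu$. The law of a block is then within $\tau^{r/8}$, in total variation, of a law that does not depend on the points. Hence the joint law of $(x_1,S)$ is within $1/20+M\tau^{r/8}$ of one in which $x_1$ and $S$ are independent.

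An interval of length $2\tau$ has arcsine measure at most $\tau^{1/4}$. So a transcript independent of $x_1$ is valid for $p_1$ with probability at most $\tau^{r/4}$. Thus
$$\tfrac23\le\tfrac1{20}+M\tau^{r/8}+Z\tau^{r/4},$$
which gives the claim. ■

**Proof of Theorem 4(b):** Let $X=[N]$, and let $A$ ask for the probability of each letter. Let $u$ be the uniform distribution, and put $\alpha=1/(10R_0)$. For $1\le i\le\lfloor(N-1)/2\rfloor$, choose $\theta_{2i}=-\theta_{2i+1}$ independently and uniformly in $[-\alpha/N,\alpha/N]$. Set the other coordinates of $\theta$, including $\theta_1$, to zero. Define
$$p_1=\tfrac12(u+e_1+\theta),\qquad p_j=\tfrac12(u+e_j)\quad(j>1).$$

Cut the positions into $N$ equal stretches. In stretch $a$, draw the labels independently from
$$\pi_a=\pi_a^0-\pi_a^0(1)\,\theta,\qquad\text{where }\pi_a^0=(1-\alpha)e_a+\alpha u .$$
This is a probability vector, with $\pi_a(a)\ge1-\alpha$ and $\pi_a(j)\le2\alpha/N$ for $j\ne a$.

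The number $K_j$ is at most one, plus the number of other labels inside stretch $j$, plus the number of labels $j$ outside it. With probability tending to one as $M\to\infty$, we therefore have $K_j\le4\alpha M/N$ and $n_j\ge0.9M/N$ for all $j$. The target then belongs to the stated family.

Since $\pi_a(1)=\pi_a^0(1)$, a symbol in stretch $a$ has distribution
$$\sum_j\pi_a(j)p_j=\tfrac12\big(u+\pi_a+\pi_a(1)\theta\big)=\tfrac12(u+\pi_a^0).$$
So $S$ is independent of $\theta$. A transcript valid for $p_1$ confines each $\theta_{2i}$ to an interval of length $4\tau$. It follows that
$$\tfrac12\le Z(20NR_0\tau)^{\lfloor(N-1)/2\rfloor}. \qquad ■$$

**Proof of Theorem 4(c):** Let $X=[q]\times\{\pm1\}$. Choose $\theta\in\{\pm1\}^q$ uniformly, and put $p_\pm(i,y)=(1\pm\theta_iy)/(2q)$. Choose the labels independently and uniformly. As $M\to\infty$, both frequencies tend to $1/2$ and $R$ tends to 2, in probability.

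The sequence $S$ is uniform and independent of $\theta$. The $i$th query of $A$ equals $y$ if the first coordinate is $i$, and 0 otherwise. Its value under $p_+$ is $\theta_i/q$, so a valid transcript determines $\theta$. Hence $Z2^{-q}\ge1/2$. ■

**Proof of Theorem 4(d):** By the Gilbert–Varshamov bound, there are $N$ words $\theta^j\in\{\pm1\}^r$, with $r=O(\log N)$, at pairwise Hamming distance at least $r/4$. On $[r]\times\{\pm1\}$ define
$$p_j(i,y)=\frac{1+16\epsilon\,\theta^j_iy}{2r}.$$
These distributions are at pairwise $L_1$ distance at least $8\epsilon$. Each has Kullback–Leibler divergence at most $256\epsilon^2$ from the uniform distribution.

Label blocks of length $L_0$ independently and uniformly. The mutual information between $S$ and any one label is at most $256\epsilon^2L_0\le(\ln N)/4$. By Fano's inequality, any guess of $\eta(i)$ is wrong with probability at least $1/2$. Apply this to the index of the $p_j$ nearest to the learner's hypothesis at position $i$. When this index is wrong, the position contributes at least $4\epsilon$ to $M\cdot err_1$.

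For large $M$, all frequencies are at least $1/(2N)$ with probability at least $3/4$. Such targets therefore contribute at least $4\epsilon(\frac12-\frac14)=\epsilon$ to the expected error. One of them has expected error at least $\epsilon$. ■

## 10 Open Problems

We have not determined the best exponent when the shortest run has length between 3 and $\log N$. The constants in Section 7 are large, and we have made no attempt to reduce them.

The lower bounds in Theorem 4(a) and (b) use algorithms that demand very accurate answers. Suppose instead that a transcript need only be valid for some distribution within total variation distance $\epsilon$ of $p_j$, as suffices for a robust learner. Can the cost then be made polynomial in $N$ when all runs have length at least $C\epsilon^{-2}\log N$?

Finally, our symbols are independent given the segmentation. It would be useful to have a similar reduction for sources with memory inside each run.
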